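\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\D{\mathcal{D}}
\def\V{\mathcal{V}}
\def\OO{\mathbf{O}}
\def\e{\epsilon}
\def\sign{\mathrm{sign}}
\def\rank{\mathrm{rank}}
\def\poly{\mathrm{poly}}
\def\tr{\mathrm{tr}}

\title{Margin-Free Guarantees for Low-Rank Sign Matrix Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of the signs of an $n\times m$ matrix of rank $r$ from a random sample of those signs. The usual convex surrogates for the rank need a large margin, and without one their known guarantees under uniform sampling require $(n+m)\e^{-\OO(r)}$ observations for error $\e$. We show that $\tilde{\OO}(r^4(n+m)/\e)$ observations suffice to find a rank-$r$ matrix with error $\e$, in time $2^{\poly(r/\e)}\poly(n+m)$. There is no assumption on margin, incoherence, spikiness or numerical precision. Under an arbitrary unknown sampling distribution, we obtain sample size $\tilde{\OO}((n+m)^{1+\gamma}/\e)$ in quasi-polynomial time, for every fixed rank, every $\gamma>0$, and entries of polylogarithmic precision. Both guarantees tolerate adversarial noise. We also prove that hinge-loss bounds based on the max-norm or trace-norm cannot be polynomial in $r/\e$, even under uniform sampling.
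\end{abstract}

\section{Introduction}

Let $M\in\R^{n\times m}$ be an unknown matrix of rank at most $r$. We see the signs of $s$ random entries, some of them possibly flipped, and wish to predict the signs of the others. Equivalently, the rows are unknown halfspaces in $\R^r$, the columns are unknown points, and each observation says whether one point lies in one halfspace. This is the basic model of collaborative prediction with binary ratings. Throughout, $N=n+m$.

Statistically the problem is well understood. In the absence of noise, any rank-$r$ matrix that fits $\tilde{\OO}(rN/\e)$ observations has error at most $\e$, under any sampling distribution \citep{SAJ}. Finding such a matrix is NP-hard already for $r=3$, and exhaustive search takes time exponential in $N$. The standard remedy is to replace the rank by the max-norm or the trace-norm \citep{MMMF}. For bounded real-valued observations, \citet{FS} showed that this replacement loses very little. They contrasted their result with the case of signs, where realizing a low-rank pattern with unit margin can take exponentially large norm \citep{SS,Sherstov}. This leaves open whether some other method can exploit the rank of a sign matrix without exhaustive search.

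In this paper we give such a method. Under uniform sampling, for every rank-$r$ matrix, it uses
\begin{equation}\label{eq:intro}
s=\OO\left(\frac{r^4N}{\e}\cdot\log^2(r/\e)\right)
\end{equation}
observations and returns a matrix of rank at most $r$ with error $\e$. The running time is a fixed polynomial in $N$ multiplied by $2^{\poly(r/\e)}$. The best previous guarantee we know of with running time polynomial in $N$ needs $N\e^{-\OO(r)}$ observations. For an arbitrary sampling distribution, which may depend on $M$, we obtain sample size $\tilde{\OO}(r^2N^{1+\gamma}/\e)$ for any $\gamma>0$. Here the time is quasi-polynomial when the rank is fixed and the entries have polylogarithmic precision. In this setting, known norm bounds give only $N^{2-\Theta(1/r)}$.

We also treat adversarial and independent label noise, and we show that no hinge-loss bound based on the max-norm or trace-norm can match \eqref{eq:intro}.

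The method keeps a probability distribution over candidate vectors for each row and column, and puts each of these distributions separately in radial isotropic position. In the resulting coordinates every entry has a margin on average, whatever the margin of $M$. As a consequence, if the centroids of the distributions predict badly, then the true vectors satisfy a quadratic inequality involving only $\OO(r^2)$ features per row and column. A max-norm-type semidefinite program turns this inequality into a short list of updates, one of which moves the distributions towards the truth.

\paragraph{Notation.}
We write $|\cdot|_2$ for the Euclidean or Frobenius norm and $|M|_\infty=\max_{ij}|M_{ij}|$. Rows and columns are called \emph{vertices}, and $\V$ is their disjoint union. The letters $i$, $j$ and $x$ denote a row, a column and a vertex. We assume $N\geq16$, $r\leq N$ and $0<\e<1/2$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant, not always the same. Running times count operations on real numbers. Roots, exponentials and symmetric eigendecompositions are treated as exact, at their usual polynomial cost.

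\section{The Sign-Rank and the Forster Centroid}\label{sec:centroid}

\begin{definition}
The {\bf sign-rank} of $Y\in\{\pm1\}^{n\times m}$ is the least rank of a real matrix $M$ with $Y_{ij}M_{ij}>0$ for all $i,j$.
\end{definition}

Its usual surrogates are the trace-norm $\|X\|_\Sigma$, which is the sum of the singular values, and the max-norm $\|X\|_{\max}$, which is the least value of $\max_i|a_i|_2\cdot\max_j|a_j|_2$ over representations $X_{ij}=\ip{a_i}{a_j}$. They satisfy
\begin{equation}\label{eq:norms}
\|X\|_\Sigma/\sqrt{nm}\;\leq\;\|X\|_{\max}\;\leq\;\sqrt{\rank(X)}\cdot|X|_\infty
\end{equation}
(for the second inequality see \citealp[Lemma 1]{FS}). This says little about signs, since most entries of $M$ may be far smaller than $|M|_\infty$. We work directly with the factors instead, drawing them from a large finite set.

\begin{definition}
A {\bf dictionary} is a finite set $Q\subset\Z^r$. We write $B\geq2$ for an upper bound on the norms of its elements. An {\bf assignment} is a choice of $u_x\in Q$ for each vertex, and it defines the matrix $X^u_{ij}=\ip{u_i}{u_j}$. A {\bf state} is a choice of a probability distribution $\pi_x$ on $Q$ for each vertex.
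\end{definition}

The following lemma is the only place where the geometry of inner products enters our search procedure. It rounds a state to a rank-$r$ matrix. It also supplies a bilinear function whose sign tells whether a pair of dictionary elements agrees with that matrix. The dimension and the norm of this function depend on $r$ alone. Put
$$\bar r=r+r^2,\qquad \rho=120r^2 .$$

\begin{lemma}\label{lem:centroid}
Given a state, one can compute in time $\poly(N,r,|Q|,\log B)$
\begin{itemize}
\item a matrix $\hat X$ of rank at most $r$ with no zero entries,
\item maps $F_x:Q\to\R^{\bar r}$ with $|F_x(u)|_2\leq1/2$, and
\item matrices $H_{ij}\in\R^{\bar r\times\bar r}$ with $|H_{ij}|_2\leq\rho$,
\end{itemize}
such that the functions $R_{ij}(u,v)=F_i(u)^TH_{ij}F_j(v)$ satisfy, for all $i,j$,
\begin{align}
&\E_{u\sim\pi_i,\,v\sim\pi_j}\,R_{ij}(u,v)=1\quad\text{(with $u,v$ independent)},\label{eq:mean}\\
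&R_{ij}(u,v)\cdot\hat X_{ij}\cdot\ip uv\geq0\quad\text{for all }u,v\in Q.\label{eq:sign}
\end{align}
In particular $|R_{ij}|\leq\rho/4$. We call $\hat X$ the {\bf Forster centroid} of the state.
\end{lemma}

\begin{proof}
We first replace each dictionary element by a basis. Let $\delta=1/(4B)$, and let $u^l$ be $u$ with $\delta$ added to its $l$th coordinate. The determinant of $(u^1,\dots,u^r)$ is $\delta^{r-1}(\delta+k)$, where the integer $k$ is the sum of the coordinates of $u$. Its absolute value is therefore at least $\delta^r$. Also $|\ip{u^l}{v^{l'}}-\ip uv|\leq2\delta B+\delta^2<1$. So $\ip{u^l}{v^{l'}}$ has the sign of the integer $\ip uv$ whenever that integer is nonzero.

Next we find an approximate radial isotropic position for each vertex. Let $\xi_x=u^l$, with $u\sim\pi_x$ and $l$ uniform in $[r]$, independently over $x$. For invertible $A$ define
$$\Phi(A)=\E\log|A\xi_x|_2-\tfrac1r\log|\det A|.$$
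Hadamard's inequality, applied to each basis, gives $\Phi\geq\log\delta$, and clearly $\Phi(I)\leq\log(2B)$. Put $f=A\xi_x/|A\xi_x|_2$. If some unit vector $z$ has $\E\ip zf^2<1/(3r)$, replace $A$ by $(I+zz^T)A$. This changes $\Phi$ by
$$\tfrac12\E\log(1+3\ip zf^2)-\tfrac{\log2}{r}\leq-\tfrac{\log2-1/2}{r}.$$
Starting from $I$, after $\OO(r\log B)$ steps we reach a matrix $A_x$ for which $f_x=A_x\xi_x/|A_x\xi_x|_2$ satisfies $\Sigma_x:=\E f_xf_x^T\succeq I/(3r)$.

Now fix $i,j$. Let $G=A_i^{-T}A_j^{-1}/|A_i^{-T}A_j^{-1}|_2$ and $P=f_i^TGf_j$. Then $|P|\leq1$, $P$ is a positive multiple of $\ip{\xi_i}{\xi_j}$, and
$$\E P^2=\tr(G^T\Sigma_iG\Sigma_j)\geq1/(9r^2).$$
Moreover $\E P$ is a positive multiple of $\ip{\hat u_i}{\hat u_j}$, where $\hat u_x=A_x^{-1}\E f_x$. Add a common number $\tau>0$ to the first coordinate of every $\hat u_x$, and let $\hat X$ be the resulting matrix of inner products. Each entry is a monic quadratic in $\tau$, and we take $\tau$ smaller than all their positive roots. Then $\hat X$ has no zeros, and $\hat y=\sign\,\hat X_{ij}$ satisfies $\hat y\,\E P\geq0$. Hence
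$$\theta:=\E[\hat yP+P^2]\geq1/(9r^2).$$
Writing $f_x(u^l)$ for the value of $f_x$ when $\xi_x=u^l$, define
$$F_x(u)=\frac1{3r}\sum_{l=1}^r\big(f_x(u^l),\,f_x(u^l)\otimes f_x(u^l)\big),\qquad H_{ij}=\frac9\theta\begin{pmatrix}\hat yG&0\\0&G\otimes G\end{pmatrix}.$$
Then $|F_x(u)|_2\leq\sqrt2/3$ and $|H_{ij}|_2\leq81\sqrt2\,r^2\leq\rho$. The number $R_{ij}(u,v)$ is the average of $(\hat yP+P^2)/\theta$ over the pairs $(u^l,v^{l'})$, which gives \eqref{eq:mean}. Finally, $\hat yP+P^2=\hat yP(1+\hat yP)$ is a nonnegative multiple of $\hat yP$, which gives \eqref{eq:sign}.
\end{proof}

\section{Reconstruction Guarantees}\label{sec:main}

An observation is a triple $(i,j,y)$ with $y\in\{\pm1\}$. The sample $S$ consists of $s$ independent observations from an unknown distribution $\D$. The error of a matrix $X$ is
$$L(X)=\D\{yX_{ij}\leq0\},$$
and $\hat L(X)$ is its error on the sample. We call $\D$ \emph{$\Lambda$-bounded} if each position $(i,j)$ has probability at most $\Lambda/(nm)$. Uniform sampling is the case $\Lambda=1$. No lower bound on these probabilities is needed. The estimators are given $r$, $\e$ and, where they appear, the parameters $\Lambda,\eta,\gamma,b$.

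Our first result makes no assumption on the labels.

\begin{theorem}\label{thm:uniform}
Let $\D$ be $\Lambda$-bounded, and let $L^*=\min_{\rank(M)\leq r}L(M)$. There is an estimator which uses
$$s=\OO\left(\frac{r^4N}{\e}\cdot\log^2(r/\e)\right)$$
observations, runs in time $2^{\poly(r\Lambda/\e)}N^{\OO(1)}$, and returns a matrix $\hat X(S)$ of rank at most $r$ such that, with probability at least $1-3e^{-N}$,
$$L(\hat X(S))\leq240r^2L^*+\e .$$
\end{theorem}

\begin{remark}
For a matrix of sign-rank at most $r$ we have $L^*=0$. Some superpolynomial dependence of the running time on $1/\e$ is to be expected when the output has rank $r$. Deciding whether the sign-rank is at most $3$ is NP-hard (see \citealp{BK}), and with $\e<1/(nm)$ the output realizes every sign. A polynomial-time estimator with rational output would thus imply $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

When the errors are independent, the factor $r^2$ in front of the noise level can be removed.

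\begin{theorem}\label{thm:massart}
Let $\D$ be $\Lambda$-bounded. Suppose that some $M$ of rank at most $r$, with no zero entries, satisfies $\D\{y\neq\sign\,M_{ij}\mid i,j\}\leq\eta<1/2$ at every position. There is an estimator which uses
$$s=\OO\left(\frac{r^6N}{\e^2}\cdot\log^2(r/\e)\right)$$
observations, runs in time $2^{\poly(r\Lambda/\e)}N^{\OO(1)}$, and returns a matrix $\hat X(S)$ of rank at most $r$ such that $L(\hat X(S))\leq\eta+\e$ with probability at least $1-3e^{-N}$.
\end{theorem}

\begin{remark}
If every label is flipped with probability exactly $\eta$, this means that $\hat X(S)$ recovers the noiseless signs of $M$ outside a set of probability $\e/(1-2\eta)$.
\end{remark}

The next result places no restriction on the sampling distribution. A precision parameter $b$ now enters the running time, but not the sample size.

\begin{theorem}\label{thm:arbitrary}
Let $\D$ be arbitrary, let $0<\gamma\leq1$ and $b\geq1$, and put
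$$L^*_b=\min_{\rank(M)\leq r,\ |M|_\infty\leq1}\D\{yM_{ij}<2^{-b}\}.$$
There is an estimator which uses
$$s=\OO\left(\frac{r^2N^{1+\gamma}}{\e}\cdot\log^2(N/\e)\right)$$
observations, runs in time $\exp\big(b\,(\log N)^{\OO(\log(2r)/\gamma)}\big)\cdot\poly(1/\e)$, and returns a sign matrix $\hat Y(S)$ such that $L(\hat Y(S))\leq Cr^2L^*_b+\e$ with probability at least $1-2e^{-N}$.
\end{theorem}

\begin{remark}
For fixed $r$ and $\gamma$, and $b=(\log N)^{\OO(1)}$, the time is quasi-polynomial in $N$. If $\log r=o(\log N/\log\log N)$ and $b=N^{o(1)}$, then letting $\gamma\to0$ slowly gives $\tilde{\OO}(N^{1+o(1)}/\e)$ observations and time $\exp(N^{o(1)})\poly(1/\e)$. The output $\hat Y(S)$ need not have sign-rank $r$.
\end{remark}

Section~\ref{sec:search} gives the deterministic procedure behind all three theorems. Sections~\ref{sec:uniform}, \ref{sec:massart} and~\ref{sec:arbitrary} prove them in turn. Section~\ref{sec:norms} shows what the max-norm and trace-norm cannot achieve. Three supporting lemmas are proved in the appendix.

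We use the following standard facts, in which $\hat\D$ denotes the empirical distribution.
\begin{itemize}
\item[(F1)] For a fixed event $E$ and $t>0$, each of the Chernoff bounds $\hat\D(E)\leq2\D(E)+t/s$ and $\D(E)\leq2\hat\D(E)+2t/s$ fails with probability at most $e^{-t}$.
\item[(F2)] Any $k\geq v$ polynomials of degree at most $p$ in $v$ variables take at most $(8epk/v)^v$ sign patterns \citep{Warren,GJ}. Hence the sign patterns of rank-$r$ matrices number $N^{\OO(rN)}$ and have VC dimension $\OO(rN)$.
\item[(F3)] Consider a class of $[-1,1]$-valued functions of pseudo-dimension at most $v$, where $N\leq v\leq s/2$. With probability at least $1-e^{-N}$, all empirical means are within $C\sqrt{v/s}$ of their expectations. For a class of events, with the same probability, all satisfy $\D(E)\leq2\hat\D(E)+Cv\log(s/v)/s$ \citep{LLS}.
\end{itemize}

\subsection{Fitting a rank-$r$ matrix to a spread sample}\label{sec:search}

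A \emph{weighted sample} is a probability distribution $w$ on a list of $s$ observations. We write $\E_w$ for expectation over $(i,j,y)\sim w$, and put $L_w(X)=w\{yX_{ij}\leq0\}$ and $\deg_w(x)=w\{x\in\{i,j\}\}$. The property we need is that vectors which are correlated on the observed positions must also be slightly correlated on random pairs of vertices.

\begin{definition}
Let $\omega$ be a positive probability vector on the vertices with $\deg_w(x)\leq4\omega_x$ for all $x$. The pair $(w,\omega)$ is {\bf $(\alpha,K)$-spread} if, for all vectors $a_x$ of norm at most one in any Euclidean space,
$$\E_w\ip{a_i}{a_j}^2\leq\alpha+K\sum_{x,x'}\omega_x\omega_{x'}\ip{a_x}{a_{x'}}^2 .$$
\end{definition}

In the next lemma $\alpha$ governs the accuracy, while $K$ and $|Q|$ affect only the running time.

\begin{lemma}\label{lem:search}
Let $(w,\omega)$ be $(\alpha,K)$-spread, with $0<\alpha\leq1\leq K$. Let $Q$ be a dictionary and let $0\leq\eta\leq1/2$. In time $(2|Q|)^{\poly(rK/\alpha)}\poly(N,s,\log B)$ one can compute a list of states with the following property. For every assignment $u$, some listed state satisfies
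\begin{equation}\label{eq:search}
L_w(\hat X)-\eta+\E_w\big[c\cdot R_{ij}(u_i,u_j)\big]\leq4\rho\sigma\sqrt\alpha .
\end{equation}
Here $\hat X$ and $R_{ij}$ are given by Lemma~\ref{lem:centroid}, $c=\eta-\ind{y\hat X_{ij}<0}$, and $\sigma^2=\alpha+\E_wc^2$.
\end{lemma}

\begin{proof}
For fields $h=(h_x)$ and $z=(z_x)$ of vectors in $\R^{\bar r}$, write $\ip hz_\omega=\sum_x\omega_x\ip{h_x}{z_x}$. Put $\kappa=\alpha/(K\bar r)\leq\alpha/2$. Fix a state and an assignment $u$, and let
$$\bar F_x=\E_{v\sim\pi_x}F_x(v),\qquad z_x=F_x(u_x)-\bar F_x,$$
so that $|z_x|_2\leq1$. Without knowing $u$, we construct at most $3/\kappa$ \emph{candidates} $h$, each with $|h_x|_2\leq1$ for all $x$. We show that if \eqref{eq:search} fails, then some candidate has
\begin{equation}\label{eq:progress}
\ip hz_\omega\geq\kappa .
\end{equation}

The left side of \eqref{eq:search} equals $\E_w[c\,(R_{ij}(u_i,u_j)-1)]$. By \eqref{eq:mean} we have $\bar F_i^TH_{ij}\bar F_j=1$, so this is $T_1+T_2$, where
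$$T_1=\E_w\big[c\,(z_i^TH_{ij}\bar F_j+\bar F_i^TH_{ij}z_j)\big],\qquad T_2=\E_w\big[c\,z_i^TH_{ij}z_j\big].$$
If \eqref{eq:search} fails, then $T_1\geq\rho\sigma\sqrt\alpha$ or $T_2\geq3\rho\sigma\sqrt\alpha$.

\emph{The linear term.} The first candidate is
$$h_x=\frac1{2\rho\omega_x}\E_w\Big[c\,\big(\ind{i=x}H_{ij}\bar F_j+\ind{j=x}H_{ij}^T\bar F_i\big)\Big].$$
Since $|c|\leq1$, we have $|h_x|_2\leq\deg_w(x)/(4\omega_x)\leq1$. If $T_1\geq\rho\sigma\sqrt\alpha$, then $\ip hz_\omega=T_1/(2\rho)\geq\alpha/2\geq\kappa$.

\emph{The quadratic term.} Consider symmetric matrices $Z$ made of $\bar r\times\bar r$ blocks $Z_{xx'}$. Give them the inner product $\ip Z{Z'}_\omega=\sum_{x,x'}\omega_x\omega_{x'}\ip{Z_{xx'}}{Z'_{xx'}}$ and its norm $\|\cdot\|_\omega$. Solve the convex program
\begin{equation}\label{eq:sdp}
\text{minimize }\|Z\|_\omega^2\quad\text{subject to}\quad Z\succeq0,\quad\tr Z_{xx}\leq1\ \ \forall x,\quad\E_w\big[c\,\ip{H_{ij}}{Z_{ij}}\big]\geq2\rho\sigma\sqrt\alpha .
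\end{equation}
Suppose $T_2\geq3\rho\sigma\sqrt\alpha$. Then $Z^*=(z_xz_{x'}^T)$ is feasible.

We claim that every feasible $Z$ has $\|Z\|_\omega^2\geq3\kappa$. By Cauchy--Schwarz, the last constraint implies $\E_w|Z_{ij}|_2^2\geq4\alpha$. Write $Z$ as the Gram matrix of vectors $v_{x,k}$, $k\in[\bar r]$, and let $t_x=\tr Z_{xx}$. Independently for each $x$, choose $k$ with probability $|v_{x,k}|_2^2/t_x$ and set $a_x=\sqrt{t_x}\,v_{x,k}/|v_{x,k}|_2$. If $t_x=0$, set $a_x=0$. Then $\E\ip{a_x}{a_{x'}}^2=|Z_{xx'}|_2^2$ for $x\neq x'$, and $|a_x|_2^4=t_x^2\leq\bar r|Z_{xx}|_2^2$. Averaging the spread inequality gives $4\alpha\leq\alpha+K\bar r\|Z\|_\omega^2$, which is the claim.

The minimizer $Z$ is the projection of the origin onto a convex set containing $Z^*$. Hence $\ip Z{Z^*}_\omega\geq\|Z\|_\omega^2\geq3\kappa$. We will use only $\ip Z{Z^*}_\omega\geq2\kappa$. As $\|Z^*\|_\omega\leq1$, any feasible point with objective within $\kappa^2$ of the optimum will do. The ellipsoid method finds one, since $\frac56Z^*+I/(12\bar r)$ satisfies every constraint with slack at least $\alpha/(12\bar r)$. If no feasible point is found, this step produces no candidates.

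Diagonalize $Z_{xx'}=\sum_k\lambda_k\psi_{k,x}\psi_{k,x'}^T$, with $\lambda_k\geq0$ and the fields $\psi_k$ orthonormal for $\ip\cdot\cdot_\omega$. The trace constraints give $\sum_k\lambda_k\leq1$ and $\lambda_k|\psi_{k,x}|_2^2\leq1$. The remaining candidates are the fields $\pm\sqrt{\lambda_k}\,\psi_k$ with $\lambda_k\geq\kappa$, of which there are at most $2/\kappa$. We have
$$\sum_k\lambda_k\ip{\psi_k}z_\omega^2=\ip Z{Z^*}_\omega\geq2\kappa,\qquad\sum_k\ip{\psi_k}z_\omega^2\leq1 .$$
The terms with $\lambda_k<\kappa$ contribute at most $\kappa$ to the first sum. So some $k$ has both $\lambda_k\geq\kappa$ and $\ip{\psi_k}z_\omega^2\geq\kappa$. This proves \eqref{eq:progress}.

\emph{The search.} Each candidate $h$ defines a child state
$$\pi'_x(v)=\pi_x(v)\Big(1+\tfrac\kappa2\ip{h_x}{F_x(v)-\bar F_x}\Big).$$
These are probability distributions, because the correction has mean zero and absolute value at most $\kappa/2$. Consider the nonnegative potential $\sum_x\omega_x\log(1/\pi_x(u_x))$. Since $\log(1+t)\geq t-t^2$ for $|t|\leq1/2$, a candidate satisfying \eqref{eq:progress} lowers it by at least $\kappa^2/4$.

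Start from the uniform state, where the potential is $\log|Q|$, and list it together with all its descendants down to depth $\lfloor4\kappa^{-2}\log|Q|\rfloor+1$. If \eqref{eq:search} failed at every listed state, the potential would become negative along some branch. Each state has at most $3/\kappa$ children, which gives the running time.
\end{proof}

We record what the lemma gives for $\eta=0$. If an observation has $yX^u_{ij}>0$ and $c\neq0$, then $c=-1$ and $\hat X_{ij}X^u_{ij}<0$, so $c\,R_{ij}(u_i,u_j)\geq0$ by \eqref{eq:sign}. On observations with $yX^u_{ij}\leq0$, this product is at least $-\rho/4$. Therefore $\ell=L_w(\hat X)$ satisfies
$$\ell\leq\tfrac\rho4L_w(X^u)+4\rho\sqrt{\alpha(\alpha+\ell)}\leq\tfrac\rho4L_w(X^u)+8\rho^2\alpha+\tfrac12(\alpha+\ell).$$
So the listed centroid with the smallest weighted error obeys
\begin{equation}\label{eq:fit}
L_w(\hat X)\leq60r^2\min_uL_w(X^u)+17\rho^2\alpha .
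\end{equation}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

We need to know that a random sample is spread, and that a dictionary of size independent of $N$ is enough. The two lemmas are proved in Appendices~\ref{app:spread} and~\ref{app:dictionary}.

\begin{lemma}\label{lem:random}
Let $\D$ be $\Lambda$-bounded, let $d=s/N\geq2$, and let $w=\hat\D$. Set $\omega_i=\frac14(\deg_w(i)+\frac1n)$ and $\omega_j=\frac14(\deg_w(j)+\frac1m)$. With probability at least $1-e^{-N}$, the pair $(w,\omega)$ is $(Cd^{-1}\log^2d,\ 8\Lambda d^2)$-spread.
\end{lemma}

\begin{lemma}\label{lem:dictionary}
Given $r$ and $0<\delta<1/2$, one can compute in time $2^{\poly(r/\delta)}$ a dictionary with $|Q|,\log B\leq2^{\poly(r/\delta)}$ and the following property. For all $n,m$ and every $M\in\R^{n\times m}$ of rank at most $r$, some assignment $u$ has $M_{ij}X^u_{ij}>0$ at all but $\delta nm$ of the nonzero entries of $M$.
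\end{lemma}

Take $d=\lceil Cr^4\e^{-1}\log^2(r/\e)\rceil$, $s=dN$ and $\delta=\e/(1000r^2\Lambda)$. The estimator runs Lemma~\ref{lem:search} with $\eta=0$, the dictionary of Lemma~\ref{lem:dictionary} and the parameters of Lemma~\ref{lem:random}. It returns the centroid with the smallest empirical error. Both $K/\alpha$ and $\log|Q|$ are polynomial in $r\Lambda/\e$, so the running time is as stated.

By Lemma~\ref{lem:dictionary} there is an assignment $u$, not depending on $S$, with $L(X^u)\leq L^*+\Lambda\delta$. By (F1), $\hat L(X^u)\leq2L^*+2\Lambda\delta+1/d$. By (F2) and (F3), all matrices of rank at most $r$ satisfy $L(X)\leq2\hat L(X)+Crd^{-1}\log d$. These two events and that of Lemma~\ref{lem:random} hold together with probability at least $1-3e^{-N}$. Then \eqref{eq:fit} gives
$$L(\hat X(S))\leq240r^2L^*+240r^2\Lambda\delta+\OO\left(\frac{r^4\log^2d}{d}\right)\leq240r^2L^*+\e .$$

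\subsection{Proof of Theorem~\ref{thm:massart}: independent errors}\label{sec:massart}

Use the same estimator with the given $\eta$, with $d=\lceil Cr^6\e^{-2}\log^2(r/\e)\rceil$, and with $\delta=\e/(\rho\Lambda)$. Fix the assignment $u$ that Lemma~\ref{lem:dictionary} provides for $M$. Every state defines a function of one observation,
$$g(i,j,y)=c\cdot R_{ij}(u_i,u_j),\qquad|g|\leq\rho/4 .$$

We first bound its expectation. Consider a position with $M_{ij}X^u_{ij}>0$, and let $\eta_{ij}\leq\eta$ be its flip probability. If $\hat X_{ij}M_{ij}>0$, then $\E[c\mid i,j]=\eta-\eta_{ij}\geq0$, and $R_{ij}(u_i,u_j)\geq0$ by \eqref{eq:sign}. Otherwise $\E[c\mid i,j]=\eta-1+\eta_{ij}\leq0$ and $R_{ij}(u_i,u_j)\leq0$. The remaining positions have probability at most $\Lambda\delta$. Hence $\E_\D\,g\geq-\e/4$ for every state.

The listed states depend on the sample, so we need uniform convergence over all states. The function $g$ is determined by $\OO(r^2)$ real parameters per vertex: $A_x^{-1}$, $F_x(u_x)$, $\bar F_x$, and the vector representing $x$ in $\hat X$. Indeed, the construction in Lemma~\ref{lem:centroid} gives
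$$R_{ij}(u_i,u_j)=\frac{\hat y\,p_1\sqrt{p_0}+p_2}{\hat y\,p_3\sqrt{p_0}+p_4},\qquad p_0=|A_i^{-T}A_j^{-1}|_2^2,\qquad\hat y=\sign\,\hat X_{ij}.$$
The denominator is positive, and $p_0,\dots,p_4$ and $\hat X_{ij}$ are polynomials of degree at most $6$ in the parameters. For a fixed observation and threshold $t$, the condition $g>t$ is therefore a Boolean combination of $\OO(1)$ polynomial inequalities of degree $\OO(1)$. By (F2), these functions have pseudo-dimension $\OO(r^2N)$. By (F3), with probability at least $1-e^{-N}$ every state satisfies
$$\E_{\hat\D}\,g\geq-\e/4-C\rho r/\sqrt d\geq-\e/2 .$$

On the event of Lemma~\ref{lem:random}, inequality \eqref{eq:search} now shows that some listed centroid has
$$\hat L(\hat X)\leq\eta+\e/2+4\rho\sqrt{2\alpha}\leq\eta+3\e/4 .$$
The same bound holds for the returned centroid. By (F2) and (F3), with probability at least $1-e^{-N}$ its true error exceeds its empirical error by at most $C\sqrt{r/d}\leq\e/4$. This proves the theorem.

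\subsection{Proof of Theorem~\ref{thm:arbitrary}: arbitrary sampling distributions}\label{sec:arbitrary}

An arbitrary sample need not be spread, but it always contains a spread piece of nearly the same average degree. For $U\subseteq\V$, let $w(U)$ be the weight of the observations whose row and column both lie in $U$. The following lemma is proved in Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:piece}
Given a weighted sample $w$ and $0<\gamma\leq1$, one can find in time $\poly(N,s,1/\gamma)$ a nonempty set $U\subseteq\V$ with $w(U)\geq|U|/N^{1+\gamma}$ and the following property. Let $w'$ be $w$ conditioned on $i,j\in U$, and let $\omega=\frac12\deg_{w'}$. For every $0<\alpha\leq1$, the pair $(w',\omega)$ is $(\alpha,K)$-spread on the vertex set $U$, with
$$K=(\log N)^{\OO(\log(2/\alpha)/\gamma)} .$$
\end{lemma}

\emph{The dictionary.} Let $M$ attain $L^*_b$. By \eqref{eq:norms}, $M_{ij}=\ip{a_i}{a_j}$ with all $|a_x|_2\leq r^{1/4}$. Project the row vectors onto the span of the column vectors, and then the column vectors onto the span of the new row vectors. This lets us assume $a_x\in\R^r$. Put $\beta=2^{b+1}r$ and round $\beta a_x$ to a nearest integer vector $u_x$. Then
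$$|X^u_{ij}-\beta^2M_{ij}|\leq\beta r^{3/4}+r/4<\beta^22^{-b},$$
so $L(X^u)\leq L^*_b$. We take $Q$ to be all integer vectors with coordinates at most $2^{b+2}r^2$ in absolute value. It contains every $u_x$, and $\log|Q|=\OO(r(b+\log r))$.

\emph{A weak predictor.} Let $w$ be any weighting of $S$. Apply Lemma~\ref{lem:piece}, remove the observations inside the set it returns, and renormalize. Repeat until at most $1/12$ of the original weight is left. This produces sets $U_1,U_2,\dots$, and step $l$ removes original weight at least $|U_l|/(12N^{1+\gamma})$. Hence
\begin{equation}\label{eq:size}
\sum_l|U_l|\leq12N^{1+\gamma}.
\end{equation}
Apply \eqref{eq:fit} to the observations removed at step $l$, with $\alpha=1/(204\rho^2)$. This gives a matrix $\hat X_l$ of rank at most $r$ on the rows and columns in $U_l$. Define a sign matrix $Y^w$ by predicting position $(i,j)$ with $\hat X_l$, for the first $l$ such that $i,j\in U_l$, and with $+1$ if there is no such $l$. Summing \eqref{eq:fit} over the pieces,
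\begin{equation}\label{eq:weak}
L_w(Y^w)\leq60r^2L_w(X^u)+\tfrac1{12}+\tfrac1{12}.
\end{equation}
By (F2), the set $U_l$ and the signs of $\hat X_l$ can be described with $\OO(r|U_l|\log N)$ bits. By \eqref{eq:size}, $Y^w$ can be described with $\OO(rN^{1+\gamma}\log N)$ bits, without reference to $S$.

\emph{Boosting.} Let $k^*=s\hat L(X^u)$ and $k=720r^2k^*+1$, and suppose first that $k\leq s$. Let $\Delta_k$ be the set of weightings that give each observation weight at most $1/k$. By \eqref{eq:weak}, $L_w(Y^w)\leq1/4$ for every $w\in\Delta_k$.

Follow-the-regularized-leader over $\Delta_k$, with the entropy regularizer, has regret $\OO(\sqrt{T\log s})$ against any $T$ linear gains with coefficients in $[0,1]$ \citep[Theorem 2.11]{Shalev}. Whenever it plays $w_t$, give it the gain function $w\mapsto L_w(Y^{w_t})$. For a suitable odd $T=\OO(\log s)$ we obtain
$$\frac1T\sum_{t=1}^TL_w(Y^{w_t})<\frac12\qquad\text{for every }w\in\Delta_k .$$
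The majority vote of the $Y^{w_t}$ therefore errs on fewer than $k$ observations, since the uniform weighting of $k$ errors would violate this inequality.

The estimator tries every $k\in[s]$ and returns the vote $\hat Y(S)$ with the smallest empirical error. Thus $\hat L(\hat Y(S))\leq720r^2\hat L(X^u)$. This bound also holds, trivially, when $720r^2k^*+1>s$.

\emph{Generalization and running time.} The output lies in a fixed class of $\exp(\OO(rN^{1+\gamma}\log N\log s))$ sign matrices. Apply (F1) to $X^u$, and with a union bound to this class. With probability at least $1-2e^{-N}$,
$$L(\hat Y(S))\leq2880r^2L^*_b+\OO\left(\frac{r^2N+rN^{1+\gamma}\log N\log s}{s}\right).$$
The last term is at most $\e$ for the stated sample size. There are $\poly(N,s)$ calls to Lemma~\ref{lem:search}, each with $rK/\alpha=(\log N)^{\OO(\log(2r)/\gamma)}$. This gives the running time and completes the proof.

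\subsection{Limits of the max-norm and trace-norm}\label{sec:norms}

The separations of \citet{SS} and \citet{Sherstov} concern realizing \emph{every} sign with unit margin. They do not exclude that a matrix of norm $\poly(r/\e)$ always has \emph{average} hinge loss at most $\e$. If that were true, the Rademacher analysis of the max-norm ball would already give sample size $N\poly(r/\e)$ under uniform sampling. The next theorem, proved in Appendix~\ref{app:lower}, shows that it is false.

\begin{theorem}\label{thm:lower}
For every $c\geq1$ there are arbitrarily large $r$, and square sign matrices $Y$ of sign-rank at most $r$, such that every real matrix $X$ with
$$\frac1{n^2}\sum_{i,j}\max\{0,1-Y_{ij}X_{ij}\}\leq\frac1r$$
has $\|X\|_{\max}\geq\|X\|_\Sigma/n\geq r^c$.
\end{theorem}

The theorem limits guarantees that pass through the hinge loss. It is not a lower bound for all polynomial-time estimators.

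\section{Comparison to prior work}

\subsection{Comparison with reconstruction guarantees}

The table lists sample sizes for noiseless signs of a rank-$r$ matrix, ignoring logarithmic factors. The last row assumes fixed $r$ and $\gamma$, and polylogarithmic precision.
\begin{center}
\begin{tabular}{llll}
Method&Sampling&Sample size&Time\\\hline
Rank-constrained search&arbitrary&$rN/\e$&$\exp(\tilde{\OO}(rN))$\\
Max-norm&uniform&$N\e^{-\OO(r)}$&$\poly(N,s)$\\
Theorem~\ref{thm:uniform}&uniform&$r^4N/\e$&$2^{\poly(r/\e)}\poly(N)$\\
Max-norm (fixed $r$)&arbitrary&$N^{2-\Theta(1/r)}/\e$&$\poly(N,s)$\\
Theorem~\ref{thm:arbitrary}&arbitrary&$N^{1+\gamma}/\e$&quasi-polynomial
\end{tabular}
\end{center}
The first row rests on the counting argument of \citet{SAJ}. The two max-norm rows are the best bounds we can derive from published results. Under uniform sampling, covering the rows at scale $\e$ gives an approximation of max-norm $\e^{-\OO(r)}$, as in the bound on distributional margin complexity of \citet{KMS}. Under arbitrary sampling, the columns can be ordered so that each row changes sign $N^{1-\Theta(1/r)}$ times \citep{CW}. A dyadic decomposition then bounds the squared max-norm by the same quantity, up to logarithms.

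Some structured classes, such as triangular sign matrices, have polylogarithmic max-norm and can be learned from nearly $N$ observations in polynomial time \citep{HKS}. This does not extend to all matrices of bounded sign-rank. \citet{HHL} give matrices of sign-rank $3$ whose unit-margin realizations need max-norm $N^{\Omega(1)}$. Their examples have $b=\OO(\log N)$, so Theorem~\ref{thm:arbitrary} applies to them.

Work on one-bit matrix completion \citep{DPBW,CZ} estimates $M$ itself, from labels generated through a smooth link function. Those bounds deteriorate as the link approaches a step function, which is the case treated here. For real-valued observations much more is known. \citet{FS} give approximate recovery of bounded matrices, and exact recovery of incoherent matrices has recently been established at the optimal order \citep{Hariri,Yan}. Those results use the magnitudes of the observed entries.

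\subsection{Comparison of techniques}

Radial isotropic position is due to \citet{Barthe} and \citet{Forster}. Forster's theorem implies that a sign matrix of low sign-rank is weakly correlated with a rank-one matrix under any product distribution. This cannot be boosted directly, because reweighting the entries destroys the product structure. Rescaling steps like the one in Lemma~\ref{lem:centroid} go back to \citet{DV}, and \citet{DKT} used Forster's transform to learn a single halfspace from known points. Here the points are unknown too, and the transform is applied to a separate distribution of guesses at every vertex. The normalized test $c\cdot R_{ij}$ is related to the inverse-margin reweighting that \citet{CKMY} and \citet{CKST} use for halfspaces with bounded noise.

The passage from local to global correlation, and the use of an entropy potential, follow \citet{BRS}. For general constraints, their analysis needs an eigenvalue threshold that is polynomially small in the alphabet size. On a random sample this means $\poly(|Q|)$ observations per row, which is exponential in $r$. Lemma~\ref{lem:centroid} is what replaces $|Q|$ by $r$. Choosing the feasible point of least norm in \eqref{eq:sdp} is the correlation-preserving projection of \citet{HS}.

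Decomposing a graph into pieces with few large eigenvalues is due to \citet{ABS}, who also observed that hypercontractive graphs have only polylogarithmically many such eigenvalues. Lemma~\ref{lem:piece} reaches that regime by letting the pieces overlap by a factor of order $N^\gamma$. The boosting step is that of \citet{BHK}. The proof of Theorem~\ref{thm:lower} adapts the doubling argument of \citet{Beigel} to inputs of bounded weight.

\section{Summary}

The main contributions of this paper are:
\begin{itemize}
\item An estimator that reconstructs every matrix of sign-rank $r$ from $\tilde{\OO}(r^4N/\e)$ uniform observations, with running time polynomial in $N$ and output of rank $r$, together with guarantees under adversarial and independent noise.
\item A quasi-polynomial-time estimator with nearly linear sample size under arbitrary sampling, for fixed rank and polylogarithmic precision.
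\item A superpolynomial separation between the sign-rank and the norm needed for small average hinge loss.
\end{itemize}
The main limitation is the running time. We do not know whether sample size $N\poly(r/\e)$ can be achieved in time polynomial in all parameters when the output may have higher rank. Nor do we know whether Theorem~\ref{thm:arbitrary} can be made polynomial-time, or independent of the precision. The factor $r^4$ in Theorem~\ref{thm:uniform} also exceeds the linear dependence on $r$ that exhaustive search achieves.

\newpage
\appendix

\section{Proof of the Spread Lemmas}\label{app:spread}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $X_{ij}=\ip{a_i}{a_j}$, with all $|a_x|_2\leq1$. Since $\omega_i\omega_j\geq1/(16nm)$,
$$\E_\D X_{ij}^2\leq8\Lambda\sum_{x,x'}\omega_x\omega_{x'}\ip{a_x}{a_{x'}}^2 .$$
The spread inequality is therefore trivial unless $\E_\D X_{ij}^2\leq d^{-2}$. It suffices to show that, with the stated probability, every such $X$ has $\E_{\hat\D}X_{ij}^2\leq Cd^{-1}\log^2d$.

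Let $\theta$ range over the numbers $2^{-l}$ with $1\leq l\leq\lceil\frac12\log_2d\rceil$, and put $k=\lceil256\theta^{-2}\log d\rceil$. Each choice of strings $\zeta_x\in\{\pm1\}^k$ defines a set of positions
$$E=\{(i,j):|\ip{\zeta_i}{\zeta_j}|\geq k\theta/2\}.$$
There are at most $2^{kN}$ such sets. By (F1), except with probability $e^{-kN}$, they all satisfy
\begin{equation}\label{eq:sketch}
\hat\D(E)\leq2\D(E)+2k/d .
\end{equation}
The values of $k$ are distinct integers larger than $1$, so these failure probabilities sum to at most $e^{-N}$. Fix a sample for which \eqref{eq:sketch} always holds.

Take $X$ as above. By adding one coordinate for the rows and another for the columns, we may assume that all $a_x$ are unit vectors. Let $\zeta_x$ list the signs of the inner products of $a_x$ with $k$ independent standard Gaussian vectors. Then $\ip{\zeta_i}{\zeta_j}/k$ has mean $\frac2\pi\arcsin X_{ij}$, whose absolute value lies between $\frac58|X_{ij}|$ and $|X_{ij}|$. By Hoeffding's inequality, it deviates from this mean by $\theta/8$ or more with probability at most $2e^{-k\theta^2/128}\leq1/d$.

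So a position with $|X_{ij}|\geq\theta$ belongs to $E$ with probability at least $1/2$, and a position with $|X_{ij}|\leq\theta/4$ belongs to $E$ with probability at most $1/d$. By Markov's inequality, $\D\{|X_{ij}|>\theta/4\}\leq16/(d\theta)^2\leq64/d$. Averaging \eqref{eq:sketch} over the Gaussian vectors gives
$$\hat\D\{|X_{ij}|\geq\theta\}\leq\frac{260+4k}d\leq\frac{C\log d}{\theta^2d}.$$
Finally, $X_{ij}^2\leq1/d+\sum_\theta4\theta^2\ind{|X_{ij}|\geq\theta}$, and the sum has $\OO(\log d)$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:piece}]
Start with $U=\V$. We shrink $U$ only in ways that increase $\Psi(U)=w(U)/|U|^{1+\gamma}$, so the bound on $w(U)$ holds throughout. Let $w'$ and $\omega$ refer to the current $U$.

If some $\omega_x<1/(2|U|)$, delete $x$. This keeps more than a fraction $1-1/|U|$ of the weight, so $\Psi$ increases. Otherwise $\omega(T)\geq|T|/(2|U|)$ for every $T\subseteq U$. In that case any set $T$ that violates
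\begin{equation}\label{eq:expand}
w'(T)\leq4\,\omega(T)^{1+\gamma}
\end{equation}
has $\Psi(T)>\Psi(U)$.

Let $W$ be the random-walk operator of the graph with edge weights $w'$. It is a self-adjoint contraction on $L^2(\omega)$, it preserves nonnegativity and means, and $\ip f{Wf}=\E_{w'}f_if_j$. Norms and inner products of functions are those of $L^2(\omega)$. Put $t=\lceil(4/\gamma)\log\log(2N)\rceil$. For each $x\in U$ and $0\leq l<t$, form
$$g=W^l(\mathbb I_x/\omega_x),\qquad f=g+Wg,$$
where $\mathbb I_x$ is the indicator of $x$. Test \eqref{eq:expand} on all the level sets $\{f>\tau\}$. If one violates it, replace $U$ by that set and begin again. The set shrinks each time, so the procedure stops within $N$ rounds.

When it stops, consider any tested pair $g,f$. The function $f$ is nonnegative with mean $2$, so $\omega\{f>\tau\}\leq2/\tau$. Also $\|f\|\leq2\|g\|$. Hence
\begin{align*}
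\E_{w'}\min(f_i,f_j)^2&=\int_0^\infty2\tau\,w'(\{f>\tau\})\,d\tau\leq8\cdot2^\gamma\int_0^\infty\tau^{1-\gamma}\,\omega\{f>\tau\}\,d\tau\\
&\leq8\cdot2^\gamma\|f\|^{2-\gamma}\leq32\|g\|^{2-\gamma}.
\end{align*}
Moreover $\E_{w'}\max(f_i,f_j)^2\leq2\|f\|^2\leq8\|g\|^2$. Nonnegativity and Cauchy--Schwarz now give
$$2\|Wg\|^2\leq\ip f{Wf}\leq16\|g\|^{2-\gamma/2}.$$
Thus $\log\|Wg\|^2\leq\log8+(1-\gamma/4)\log\|g\|^2$. Initially $\|\mathbb I_x/\omega_x\|^2\leq2N$, so $\|W^t(\mathbb I_x/\omega_x)\|^2\leq e\cdot8^{4/\gamma}$. Averaging over $x\sim\omega$ gives $\tr\,W^{2t}\leq e\cdot8^{4/\gamma}$. The number of eigenvalues of $W$ exceeding $\alpha/2$ is therefore at most
$$J=e\cdot8^{4/\gamma}(2/\alpha)^{2t}.$$

Given vectors $a_x$ of norm at most one, let $\Gamma$ be the integral operator on $L^2(\omega)$ with kernel $\ip{a_x}{a_{x'}}^2$. It is positive semidefinite and has trace at most $1$. Its squared Hilbert--Schmidt norm is at most $\mu=\sum_{x,x'}\omega_x\omega_{x'}\ip{a_x}{a_{x'}}^2$. If $(\lambda_k,\phi_k)$ are orthonormal eigenpairs of $W$, then
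$$\E_{w'}\ip{a_i}{a_j}^2=\tr(W\Gamma)=\sum_k\lambda_k\ip{\phi_k}{\Gamma\phi_k}\leq\frac\alpha2+\sqrt{J\mu}\leq\alpha+\frac J\alpha\,\mu .$$
So we may take $K=J/\alpha$, which has the stated order.
\end{proof}

\section{A Dictionary for All Rank-$r$ Matrices}\label{app:dictionary}

Rounding the factors to a grid does not prove Lemma~\ref{lem:dictionary}, since we have no useful bound on the precision they need. Instead we express them as polynomials in a small number of real variables. We use the following result of \citet[Theorem 4.1.2 and its proof]{BPR}. Given $P$ nonzero integer polynomials of degree at most $p$ in $v$ variables, with coefficients of at most $\tau$ bits, one can compute in time $\tau^{\OO(1)}(2Pp)^{\OO(v)}$ a set of rational points meeting every connected component of the set where none of them vanishes. The total bit length of the points obeys the same bound.

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
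For a nonempty list $Z$ of vectors in $\R^r$, let $\mathcal C(Z)$ list the vectors
$$Z_I\,\mathrm{adj}(Z_I^TZ_I)\,y,$$
where the columns of $Z_I$ form a nonempty sublist of at most $r$ members, $y\in\{\pm1\}^I$, and $\mathrm{adj}$ is the adjugate.

If $a$ is orthogonal to no member of $Z$, then some member of $\mathcal C(Z)$ has the same signs as $a$ on $Z$. To see this, put $y_z=\sign\ip az$, and let $a'$ be the shortest vector with $y_z\ip{a'}z\geq1$ for all $z\in Z$. It lies in the span of those $z$ whose constraints are tight. Choosing a basis $Z_I$ among them gives $a'=Z_I(Z_I^TZ_I)^{-1}y_I$, which is a positive multiple of a member of $\mathcal C(Z)$.

Now write $M_{ij}=\ip{a_i}{a_j}$ with $a_x\in\R^r$. After a small perturbation that preserves all nonzero signs, $M$ has no zeros. The sets
$$\{j:\ip a{a_j}\ip{a'}{a_j}\leq0\},\qquad a,a'\in\R^r,$$
form a family of VC dimension $\OO(r)$. By the net theorem of \citet{HW}, some list $Z$ of $k=\lceil C(r/\delta)\log(r/\delta)\rceil$ column vectors meets every such set of size greater than $\delta m$.

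Replace each row vector $a_i$ by a member $a_i'$ of $\mathcal C(Z)$ with the same signs on $Z$. This changes at most $\delta m$ signs in each row. The vectors $a_i'$ are nonzero. We can therefore perturb each column vector so that it is orthogonal to none of them, without changing its nonzero signs on them. Then we can replace it by a member of $\mathcal C(\mathcal C(Z))$ with the same signs on all the $a'_i$. We have now matched all but $\delta nm$ signs of $M$, using only members of $\mathcal C(Z)$ and $\mathcal C(\mathcal C(Z))$.

Regard the $kr$ coordinates of $Z$ as variables. The two lists consist of $k^{\OO(r^2)}$ vectors of integer polynomials of degree at most $4r^2$, and these polynomials depend only on $k$ and $r$. Let $\mathcal P$ be the set of their pairwise inner products that are not identically zero. The signs matched above are strict inequalities on members of $\mathcal P$, and they hold on a nonempty open set. They therefore hold throughout some connected component of the set where no member of $\mathcal P$ vanishes.

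Compute a rational point in every such component, evaluate both lists at all these points, and clear denominators by positive factors. The resulting set of integer vectors is the required dictionary. Its size, its bit length and the time to compute it are all $2^{\poly(r/\delta)}$.
\end{proof}

\section{Proof of the Norm Lower Bound}\label{app:lower}

We use the Ehlich--Zeller and Rivlin--Cheney inequality, in the form given by \citet{NS}. Suppose that a real polynomial takes values in an interval of length $\ell$ at the points $0,1,\dots,K$, and that its derivative has absolute value at least $\mu>0$ somewhere in $[0,K]$. Then its degree is at least $\sqrt{\mu K/(\mu+\ell)}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q=\lceil8c\rceil$ and $K=5q^2$. Choose an integer $h$ so large that $k=q+hK$ satisfies $2^h\geq2(2k+2)^q$. Let $t=4k$. These numbers depend only on $c$. Let $p$ be a large prime, and put $r=p^{t+3}$.

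\emph{The matrix.} Rows are indexed by tuples $(a_l,b_l)_{l=1}^p$ with $a_l\in\mathbb F_p^t$ and $b_l\in\mathbb F_p$. Columns are indexed by tuples $(a'_l,b'_l)_{l=1}^p$ of the same kind. Define
$$z_l=\ind{\ip{a_l}{a'_l}+b_l+b'_l=0},\qquad Y=Y(z)=\sign\Big(1+\sum_{l=1}^p(-2)^lz_l\Big).$$
Each matrix $z_l$ has rank at most $p^{t+1}$, so $Y$ has sign-rank at most $r$. We have $Y(0)=1$, and otherwise $Y(z)=(-1)^l$ for the largest $l$ with $z_l=1$. At a uniformly random position, the $z_l$ are independent Bernoulli variables with mean $1/p$.

\emph{Reduction to a polynomial.} Suppose that $X$ has average hinge loss at most $1/r$ and that $A:=\|X\|_\Sigma/n\leq p^{tq/4}$. Let $g(z)=\E[X_{ij}\mid z]$. A point $z\in\{0,1\}^p$ with at most $k$ ones has probability at least $p^{-k}/4$. By convexity of the hinge loss, every such point satisfies $Y(z)g(z)\geq1-4p^k/r\geq3/4$.

Expand $g$ in the orthonormal basis $\chi_T=\prod_{l\in T}\chi_l$, where
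$$\chi_l=\frac{pz_l-1}{\sqrt{p-1}}=\frac1{\sqrt{p-1}}\sum_{\xi\in\mathbb F_p\setminus\{0\}}\exp\Big(\tfrac{2\pi\sqrt{-1}}p\,\xi\,\big(\ip{a_l}{a'_l}+b_l+b'_l\big)\Big).$$
View each summand as a matrix indexed by $(a_l,b_l)$ and $(a'_l,b'_l)$. Its spectral norm is $p^{-t/2}$ times its side length. Different summands have orthogonal row spaces and orthogonal column spaces. Taking tensor products, the matrix $\chi_T$ has spectral norm at most $np^{-t|T|/2}$. By trace duality, the coefficient of $\chi_T$ in $g$ is at most $Ap^{-t|T|/2}$ in absolute value.

There are at most $p^l$ sets of size $l$, and $|\chi_T|\leq p^{|T|/2}$ pointwise. Since $t\geq6$, the terms with $|T|=l$ contribute at most $Ap^{-tl/4}$ at any point. Let $G$ be the sum of the terms with $|T|\leq q$. Then $G$ is a multilinear polynomial of degree at most $q$, and $|g-G|\leq2p^{-t/4}\leq1/4$. Thus
\begin{equation}\label{eq:poly}
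|G(z)|\leq2A\ \text{ for all }z,\qquad Y(z)G(z)\geq1/2\ \text{ whenever $z$ has at most $k$ ones.}
\end{equation}

\emph{Doubling.} Let $z$ have at most $k-K$ ones, all among the first $l\leq p-2K$ coordinates. Exactly $K$ of the next $2K$ coordinates $l'$ satisfy $(-1)^{l'}=-Y(z)$. Let $\varphi(\nu)$ be $Y(z)$ times the average of $G$ over all ways to switch on $\nu$ of these $K$ coordinates. It is a polynomial in $\nu$ of degree at most $q$. By \eqref{eq:poly}, $\varphi(0)=|G(z)|=:\mu>0$ and $\varphi(1),\dots,\varphi(K)<0$. In particular $|\varphi'|\geq\mu$ somewhere in $[0,1]$.

If all these values were at least $-2\mu$, the quoted inequality would give $q\geq\sqrt{K/4}>q$. So we can double $|G|$ by switching on at most $K$ of the next $2K$ coordinates.

\emph{Restoring sparsity.} Start from a point with at most $q$ ones and double $h$ times. We reach a point $z$ with at most $k$ ones. The value $G(z)$ is a sum of at most $(k+1)^q$ monomial coefficients. By inclusion--exclusion, each of these is a signed sum of at most $2^q$ values $G(z')$, where $z'\leq z$ has at most $q$ ones. Some such $z'$ therefore has $|G(z')|\geq(2k+2)^{-q}|G(z)|$. By the choice of $h$, we have doubled $|G|$ and returned to a point with at most $q$ ones, at the cost of $2hK$ coordinates.

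Repeating this from $z=0$ gives $2A\geq2^{\lfloor p/(2hK)\rfloor-1}$. For large $p$ this contradicts $A\leq p^{tq/4}$. Hence $A>p^{tq/4}\geq r^{q/8}\geq r^c$, and \eqref{eq:norms} gives the same bound for the max-norm.
\end{proof}

\end{document}
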